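# GAUSSIAN APPROXIMATION AND COMPARISON OF MIXTURE EXPERIMENTS WITH SMOOTH MIXING DENSITIES

Claude

*Autonomous unpublished manuscript*

Suppose that iid observations come from a mixture of a fixed, known family of distributions, and that the mixing density on $[0,1]^d$ is bounded away from zero and lies in a Sobolev ball of order $s>d/2$. No condition is put on the family. We show that the sample and a Gaussian white noise experiment can each be simulated from the other, with vanishing total variation error, after an arbitrarily small relative increase in sample size. Up to the same increase, we then determine when $n$ observations from one family can be converted into $m$ observations from another. This is possible if and only if it is possible uniformly over two-point submodels, and if and only if an inequality between the two Fisher informations holds. The exact limit of the attainable ratio $m/n$ follows. The information criterion fails for $s<d/2$.

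*Key words and phrases.* Mixing density, deconvolution, deficiency, comparison of experiments, white noise, martingale representation.

**1. Introduction.** Let $F(\cdot|\theta)$, $\theta\in\Theta=[0,1]^d$, be a known measurable family of distributions on a standard Borel space. Let $\mathscr E_n$ be the experiment of observing $X_1,\dots,X_n$, iid with distribution

$$P_g=\int F(\cdot|\theta)g(\theta)\,d\theta, \tag{1}$$

where the unknown mixing density belongs to

$$\mathscr G=\Big\{g:\ \int g=1,\ \ 1/M\le g\le M,\ \ \|g\|_{(s)}\le M\Big\}. \tag{2}$$

Here $M>1$, and $\|\cdot\|_{(s)}$ is the norm of the Sobolev space $H^s(\Theta)$, with $\|1\|_{(s)}=1$. We assume $s>d/2$ except in Section 4.2. Our subject is how the information in $\mathscr E_n$ depends on the family $F$.

Zhang (1990) approached this question through rates of estimation, which he found to be slower for smoother location families. A rate compares two families for one loss function. We seek a comparison that holds for all decision problems at once. For experiments $\mathscr E=\{P_g\}$ and $\mathscr F=\{Q_g\}$, Le Cam's (1964) deficiency is

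$$\delta(\mathscr E,\mathscr F)=\inf_K\sup_g\|KP_g-Q_g\|_{TV},$$

the infimum being over Markov kernels. For losses in $[0,1]$, every risk function available in $\mathscr F$ can be matched in $\mathscr E$ to within $\delta$. Given a second family $F'$, we ask for which $m$ the deficiency $\delta(\mathscr E_n,\mathscr E'_m)$ tends to 0. The case $F'(\cdot|\theta)=$ point mass at $\theta$ is called *direct* observation.

Let $P_1$ be the mixture (1) for the uniform density, and let $Av(x)=E[v(\theta)|X=x]$ be the corresponding posterior expectation. Then $dP_g/dP_1=Ag$, and the Fisher information at $g$ in the direction $v$ is

$$I_g(v)=\int\frac{(Av)^2}{Ag}\,dP_1,\qquad v\in H=\Big\{v\in H^s:\int v=0\Big\}. \tag{3}$$

Zhang's lower bounds come from pairs of contiguous mixtures, which he constructs by bounding the posterior expectation of $e^{it\theta}$. Such pairs need not give the optimal rate of estimation. We shall see that pairs do decide the comparison of families.

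EXAMPLE 1 (Double exponential). Let $d=1$ and $X=\theta+\varepsilon$, where $\varepsilon$ has density $e^{-|x|}/2$. For mixing densities with one derivative, Zhang's estimator has rate $n^{-1/7}$, while his contiguous pairs give the lower bound $n^{-1/6}$. Fan (1991) showed that the first rate is the optimal one at a point. For $\mathscr G$ with $s=1$, we prove that $\mathscr E_n$ can be converted into $m$ direct observations if and only if $m^{-1/2}/n^{-1/6}\to\infty$. Thus the second rate is the exact answer to a different question.

In Section 2 we show that every mixture experiment is Gaussian, to first order in the sample size. In Section 3 we compare two arbitrary families. For $m\to\infty$, and up to an arbitrarily small relative increase in $n$, conversion is possible exactly when

$$mI'_g(v)\le (1+o(1))\,nI_g(v)+o(1)\|v\|_{(s)}^2\qquad\text{uniformly in } g\in\mathscr G,\ v\in H .$$

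Section 4 contains the lower bounds. Four examples are summarized in Table 1.

TABLE 1
*Conversion of $n$ observations from $F$ into $m$ observations from $F'$*

| $F$ | $F'$ | Range in which $\delta(\mathscr E_n,\mathscr E'_m)\to0$ |
|---|---|---|
| Double exponential, $d=1$ | Direct | Exactly $m=o(n^{s/(s+2)})$ |
| Cauchy, $d=1$ | Direct | Exactly $m=o((\log n)^{2s})$ |
| Normal, variance $\nu$ (Example 3) | Normal, variance $\nu'\ge\nu$ | Threshold $m\sim\rho n$, with $\rho\to(\sigma^2+\nu')/(\sigma^2+\nu)$ as $M\downarrow1$ |
| Contamination (Example 4) | Direct | Threshold $m\sim\rho n$, with $\rho=\alpha^2g_*/(1-\alpha+\alpha g_*)$ |

Gaussian approximation of experiments of bounded metric dimension goes back to Le Cam (1985). Nussbaum (1996) proved that a sample from a positive density on an interval, with smoothness above $1/2$, is asymptotically equivalent to white noise. This was refined by Brown, Carter, Low and Zhang (2004) and Ray and Schmidt-Hieber (2018), and Brown and Zhang (1998) showed the role of the index $1/2$. Those results need no increase in sample size. Their proofs, however, subdivide an interval on which the observed density is smooth, and a general mixture has no such structure. We use a martingale representation instead.

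Linear normal experiments were compared by Hansen and Torgersen (1974), and two-state experiments in large samples by Mu, Pomatto, Strack and Tamuz (2021). Lou, Bresler and Pananjady (2024) convert single observations between location families. Axelrod, Garg, Han, Sharan and Valiant (2022) study the enlargement of a sample from one family. Wager (2015) uses ratios of Fisher informations to measure the efficiency of deconvolution in parametric submodels.

Several of our tools have precedents. Martingale embeddings were used for the high-dimensional central limit theorem by Eldan, Mikulincer and Zhai (2020). Completing an adaptive Gaussian design to a fixed one is familiar from differential privacy [Smith and Thakurta (2022)]. Our predictable bias correction is related to that of Deshpande, Mackey, Syrgkanis and Taddy (2018), and our pilot estimator is a multiscale version of that of Yatracos (1985).

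Throughout, primes refer to $F'$, and sample sizes are rounded down. The $L^q$ norms of $Av$ are taken under $P_1$. We often use $|Av|\le\|v\|_\infty$ and $1/M\le Ag\le M$. In matrix formulas a scalar stands for that multiple of the identity, and $\|\cdot\|$ is the operator norm. Constants $c,C$ may depend on $s$, $d$, $M$ and on indicated subscripts.

**2. Gaussian approximation for mixture experiments.** Let $\mathscr W_n$ be the experiment of observing $2\sqrt{nAg}$ plus standard white noise in $L^2(P_1)$. If $P_g$ has density $f(x;g)$ with respect to $\mu$, this amounts to observing $2\sqrt{nf(x;g)}$ plus white noise in $L^2(\mu)$.

THEOREM 1. *Let $s>d/2$. For every family $F$ and every $\gamma>0$,*

$$\delta(\mathscr E_{(1+\gamma)n},\mathscr W_n)\to0\qquad\text{and}\qquad\delta(\mathscr W_{(1+\gamma)n},\mathscr E_n)\to0 .$$

REMARKS. (1) The family need not be smooth, identifiable or of location type, and the sample space may be discrete or infinite dimensional. (2) The theorem passes to subsets of $\mathscr G$, and so covers Hölder classes of order above $d/2$ that are bounded away from zero. (3) We do not claim the result for $\gamma=0$, or any rate of convergence, or uniformity in $F$.

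Put $p=d/s<2$. We need two properties of $H^s$.

(S1) Its unit ball has $\epsilon$-nets in the supremum norm of log-cardinality at most $C\epsilon^{-p}$ [Birman and Solomjak (1967)].

(S2) For each $k\ge0$ it has a closed subspace of codimension at most $k$ on which $\|v\|_\infty^2\le C(k+1)^{1-2/p}\|v\|_{(s)}^2$.

For (S2), extend $v$ linearly to a periodic function on a larger cube, require its first $k$ Fourier coefficients to vanish, and apply the Cauchy–Schwarz inequality.

Let $L$ be a bounded linear map from $H$ to a separable Hilbert space. The experiment of observing $L(g-1)$ plus white noise depends only on the quadratic form $q(v)=\|Lv\|^2$, and we denote it by $\mathscr N(q)$. We may replace $g-1$ by $g-g_0$ for any known $g_0\in\mathscr G$. By sufficiency, $\mathscr N(q_1+q_2)$ is equivalent to independent observations of $\mathscr N(q_1)$ and $\mathscr N(q_2)$. The experiment $\mathscr W_{a+b}$ splits in the same way.

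LEMMA 1. *If $q'(v)\le q(v)+\tau^2\|v\|_{(s)}^2$ on $H$, then $\delta(\mathscr N(q),\mathscr N(q'))\le2M\tau$.*

PROOF. The map $(Lv,\tau v)\mapsto L'v$ extends to a contraction, so $L'=B_1L+\tau B_2$ with $\|B_i\|\le1$. Apply $B_1$ to the observation and add independent Gaussian noise with covariance $1-B_1B_1^*$. The result is $L'(g-1)-\tau B_2(g-1)$ plus white noise. □

We localize to the sets

$$U_n(g_0,\epsilon)=\{g\in\mathscr G:\ \|A(g-g_0)\|_\infty\le\epsilon,\ \ n\|A(g-g_0)\|_4^4\le\epsilon\}.$$

Multiplying $n$ by a constant only changes $\epsilon$ by a constant factor. The next lemma is proved in the Appendix.

LEMMA 2. *In each of $\mathscr E_n$, $\mathscr W_n$ and $\mathscr N(n\|A\cdot\|_2^2)$ there is an estimator $\hat g$, taking countably many values in $\mathscr G$, such that $\inf_gP\{g\in U_n(\hat g,\epsilon_n)\}\to1$ for some $\epsilon_n\to0$.*

PROPOSITION 1. *Let $\gamma>0$ and $\epsilon_n\to0$, and restrict $g$ to $U_n(g_0,\epsilon_n)$. Then, uniformly in $g_0\in\mathscr G$,*

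(i) $\delta(\mathscr N((1+\gamma)nI_{g_0}),\mathscr E_n)\to0$;

(ii) $\delta(\mathscr E_{(1+\gamma)n},\mathscr N(nI_{g_0}))\to0$.

PROOF OF THEOREM 1. With $u=g-g_0$,

$$\big|2\sqrt{Ag}-2\sqrt{Ag_0}-Au/\sqrt{Ag_0}\big|\le C(Au)^2 .$$

Hence on $U_n(g_0,\epsilon_n)$ the experiments $\mathscr W_n$ and $\mathscr N(nI_{g_0})$ are within $C\sqrt{\epsilon_n}$ of each other. In either direction, split off a part of size $\gamma n/2$ and compute $g_0=\hat g$ from it by Lemma 2. Conditionally on $g_0$, apply Proposition 1 to the independent remainder. □

To prove Proposition 1 we turn each observation into a Brownian path whose drift is almost linear in $u=g-g_0$. By (S2) there is an orthogonal projection $\Pi$ of $H$ onto a finite-dimensional subspace $V$ with $\|v-\Pi v\|_\infty\le\|v\|_{(s)}/n$. Replacing $u$ by $\Pi u$ changes all distributions by $O(n^{-1/2})$ in total variation, and replaces $\epsilon_n$ by another null sequence. We may therefore take $u\in V$. Identify $V$ with a Euclidean space, so that $|u|\le2M$. No constant will depend on its dimension.

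Define the vector $\phi(x)$ by $\phi(x)^Tv=Av(x)/Ag_0(x)$, and put $h=\phi^Tu$. Under $P_{g_0}$ the vector $\phi$ has mean 0 and covariance $\Sigma$, where $v^T\Sigma v=I_{g_0}(v)$. Moreover,

$$dP_g/dP_{g_0}=1+h,\qquad \|h\|_\infty\to0,\qquad nE_{g_0}h^4\to0. \tag{4}$$

Let $Y$ be the coordinate process on $C[0,1]$, and let $Q_0$ be Wiener measure. Choose a Borel map $\Psi$ such that $X=\Psi(Y_1)$ has law $P_{g_0}$ under $Q_0$. Put $dQ_u=(1+h(X))\,dQ_0$, and write $E_u$ for expectation under $Q_u$. Then $X\sim P_g$ under $Q_u$, and the conditional law of $Y$ given $X$ is free of $u$. Thus one observation is equivalent to one path.

By Itô's representation theorem, $\phi(X)=\int_0^1\ell_t\,dY_t$ for a predictable vector process $\ell$ that does not depend on $u$. The $Q_0$-martingale $Z_t=\int_0^t\ell^Tu\,dY$ ends at $h(X)$, so $|Z_t|\le1/2$ for large $n$. By Girsanov's theorem,

$$dY_t=(\ell_t^Tu+e_t)\,dt+dB_t,\qquad e_t=-\ell_t^Tu\,\frac{Z_t}{1+Z_t}, \tag{5}$$

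where $B$ is a Brownian motion under $Q_u$. Since $dQ_u/dQ_0\le3/2$, Itô's formula gives

$$E_u\int_0^1e_t^2\,dt\le6E_0\int_0^1Z_t^2\,d\langle Z\rangle_t=E_{g_0}h^4. \tag{6}$$

We concatenate the independent paths of successive observations and keep the same notation. The information accumulated by time $t$ is the random matrix $J_t=\int_0^t\ell\ell^T$, with $E_0J_1=\Sigma$. The following lemma, also proved in the Appendix, shows that it is nearly deterministic.

LEMMA 3. *Let $\Lambda=n\Sigma+\tau^2$ and $D=\|\Lambda^{-1/2}(J_n-n\Sigma)\Lambda^{-1/2}\|$. Suppose that $\|h\|_\infty\le\lambda/2$, where $0<\lambda\le1$.*

(i) *For all $n\ge1$ and $\tau\ge1$, $Q_u\{D>\lambda\}\le C_\lambda/\tau$.*

(ii) *For fixed $\tau>0$, $Q_u\{D>\lambda\}\to0$ as $n\to\infty$, uniformly in $g_0$, $V$ and $u$.*

PROOF OF PROPOSITION 1. We may assume $\gamma<1$.

(i) Fix $\tau>0$ and put $J^*=(1+\gamma)\Lambda$. Let $T$ be the first time at which $J^*-J_t$ is not positive definite, or $n$ if there is no such time in $[0,n]$. Then $J_T\le J^*$. By Lemma 3(ii) with $\lambda=\gamma/2$, $Q_u\{T<n\}\to0$.

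Put $S=\int_0^T\ell\,dY$ and

$$d\tilde Q_u=\exp(u^TS-u^TJ_Tu/2)\,dQ_0 .$$

This is a probability measure because $J_T$ is bounded. Up to time $T$ its drift differs from (5) by $e_t$. By (6), the Kullback–Leibler divergence from $Q_u$ to $\tilde Q_u$ on the $\sigma$-field of events up to time $T$ is at most $nE_{g_0}h^4/2$. Hence

$$\|Q_u-\tilde Q_u\|_{TV}\le Q_u\{T<n\}+(nE_{g_0}h^4)^{1/2}\to0 .$$

Now augment the experiment $\{\tilde Q_u\}$ by a vector $S'$ whose conditional law, given the path, is $N((J^*-J_T)u,\ J^*-J_T)$. The likelihood ratio of the augmented experiment is

$$\exp\big(u^T(S+S')-u^TJ^*u/2\big).$$

Thus $S+S'$ is sufficient. Since the ratio has mean 1 for every $u\in V$, the law of $S+S'$ is $N(J^*u,J^*)$. It follows that $\tilde Q_u$ can be generated exactly from the Gaussian experiment with information $J^*$. By Lemma 1, that experiment can be generated from $\mathscr N((1+\gamma)nI_{g_0})$ with error at most $C\tau$. Let $n\to\infty$ and then $\tau\to0$.

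(ii) Put $R_0=(n\Sigma)^{1/2}$. As $\gamma$ is arbitrary, it suffices to generate $N(R_0u,1+\gamma)$ from $(1+\gamma)n$ observations. We use rounds $j=0,\dots,k$ of fresh observations, each correcting the bias left by the preceding ones. Fix a small $\tau\in(0,1)$ and set

$$(n_0,\tau_0,\lambda_0)=(n,\ \tau,\ \tau^2),\qquad (n_j,\tau_j,\lambda_j)=(\lfloor\gamma n2^{-j}\rfloor,\ 2^j/\tau,\ 1/8),\quad j\ge1 .$$

The last round $k$ is the one with $n_k=1$. Let $J^{(j)}$ be the information accumulated by the $n_j$ observations of round $j$. Define

$$\Lambda_j=n_j\Sigma+\tau_j^2,\qquad R_{j+1}=R_j\Lambda_j^{-1}(n_j\Sigma-J^{(j)}). \tag{7}$$

The matrix $R_j$ is known when round $j$ begins. Call round $j$ *good* if

$$\|\Lambda_j^{-1/2}(J^{(j)}-n_j\Sigma)\Lambda_j^{-1/2}\|\le\lambda_j .$$

By Lemma 3, all rounds are good with probability at least $1-C\tau-o(1)$.

For large $n$ we have $\Lambda_0\le(3/\gamma)\Lambda_1$, and $\Lambda_j\le3\Lambda_{j+1}$ for $j\ge1$. So, as long as the earlier rounds are good, (7) gives

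$$\|R_j\Lambda_j^{-1/2}\|\le a_j,\qquad a_0=1,\qquad a_j=\tau^2(3/\gamma)^{1/2}4^{1-j}\quad(j\ge1). \tag{8}$$

Stop the process when a round ends without being good. Also stop it when, during a round $j$, the matrix $(1+2\lambda_j)\Lambda_j$ minus the running information of that round ceases to be positive definite. If all rounds are good, no stop occurs. Put $K_t=R_j\Lambda_j^{-1}\ell_t$ during round $j$, and $K_t=0$ after a stop. By (8), for small $\tau$ and on every path,

$$\int K_tK_t^T\,dt\le\sum_j(1+2\lambda_j)a_j^2\le1+\gamma/2. \tag{9}$$

Given the path, draw independent vectors

$$\zeta\sim N\Big(0,\ 1+\gamma/2-\int KK^T\Big),\qquad \zeta'\sim N(0,\gamma/2),$$

and output $W=\int K\,dY+\zeta+\zeta'$. By (5),

$$W=R_0u+\Big(\int K\,dB+\zeta\Big)+\zeta'+\Delta,\qquad \Delta=\int K_t(\ell_t^Tu+e_t)\,dt-R_0u .$$

By (9) the exponential martingales of $\int K\,dB$ have mean 1. Computing the moment generating function shows that $\int K\,dB+\zeta$ is exactly $N(0,1+\gamma/2)$ under $Q_u$. Conditioning on everything except $\zeta'$, we obtain

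$$\|\mathcal L(W)-N(R_0u,1+\gamma)\|_{TV}\le E_u\min(1,|\Delta|/\sqrt\gamma). \tag{10}$$

By (7), $R_j\Lambda_j^{-1}J^{(j)}=R_j-R_{j+1}-\tau_j^2R_j\Lambda_j^{-1}$. If all rounds are good, the sum over $j$ telescopes:

$$\Delta=-R_{k+1}u-\sum_j\tau_j^2R_j\Lambda_j^{-1}u+\int K_te_t\,dt .$$

Since $\Lambda_j\ge\tau_j^2$, the $j$th term of the sum has norm at most $a_j\tau_j|u|$. Since $n_k=1$,

$$|R_{k+1}u|\le a_k|\Lambda_k^{1/2}u|\le Ca_k\tau_k .$$

Also $\sum_j a_j\tau_j\le C_\gamma\tau$. By (9) the last integral has squared norm at most $2\int e_t^2\,dt$, whose mean tends to 0 by (4) and (6). Hence (10) is at most $C_\gamma\tau+o(1)$. Let $\tau\to0$. □

**3. Comparing two families.** The following theorem reduces the comparison of two mixture experiments to an inequality between quadratic forms.

THEOREM 2. *Let $s>d/2$, let $F$ and $F'$ be arbitrary fixed families, and let $n$ and $m$ tend to infinity along a sequence of pairs. The following are equivalent.*

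(a) *For every $\gamma>0$, $\delta(\mathscr E_{(1+\gamma)n},\mathscr E'_m)\to0$.*

(b) *For every $\gamma>0$, the same deficiency, with $g$ restricted to a two-point subset of $\mathscr G$, tends to 0 uniformly over such subsets.*

(c) *For every $\gamma,\tau>0$, eventually*

$$mI'_g(v)\le(1+\gamma)nI_g(v)+\tau^2\|v\|_{(s)}^2\qquad\text{for all } g\in\mathscr G,\ v\in H. \tag{11}$$

REMARK. The factor $1+\gamma$ in (a) cannot be dropped. If both families are direct, (c) holds whenever $m\sim n$. On the other hand, $k$ fixed directions give a local limit experiment $N(\mu,1)$ with $\mu\in\mathbb R^k$. Its deficiency with respect to $N(\mu,(1+\gamma)^{-1})$ is the total variation distance between the two centered laws [see Axelrod et al. (2022)], which tends to 1 with $k$. So $\delta(\mathscr E_n,\mathscr E_m)\to1$ if $m/n\downarrow1$ slowly enough.

Write $KL(g_1,g_0)$ for the Kullback–Leibler divergence from $P_{g_1}$ to $P_{g_0}$. Following Körner and Marton (1977), but considering only mixing distributions with densities, call $F$ *less noisy* than $F'$ if $KL(g_1,g_0)\ge KL'(g_1,g_0)$ for all probability densities $g_0,g_1$ on $\Theta$. Its relation to Fisher information is known [Makur and Polyanskiy (2018)].

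COROLLARY 1. *Let $s>d/2$, and put*

$$\rho=\inf_{g\in\mathscr G,\ v\in H}\frac{I_g(v)}{I'_g(v)}=\inf_{g_0,g_1\in\mathscr G}\frac{KL(g_1,g_0)}{KL'(g_1,g_0)}, \tag{12}$$

*omitting ratios with denominator 0.*

(i) *If $0<t<\rho$, then $\delta(\mathscr E_n,\mathscr E'_{tn})\to0$. If $t>\rho$, then $\liminf\delta(\mathscr E_n,\mathscr E'_{tn})>0$.*

(ii) *$F$ is less noisy than $F'$ if and only if $\delta(\mathscr E_n,\mathscr E'_{tn})\to0$ for every $t<1$ and every $M$.*

For location families we need an inequality. Let $d=1$, and let the error density $f_0$ have characteristic function $f_0^*$. Then, for $T\ge1$,

$$\|v\|_2\le CT^{-s}\|v\|_{(s)}+C\|Av\|_2\Big/\min_{|t|\le T}|f_0^*(t)|. \tag{13}$$

To see this, extend $v$ to $\bar v$ on the line by an operator bounded on both $L^2$ and $H^s$. Let $\bar v_T$ be the part of $\bar v$ with frequencies at most $T$, and write

$$\|v\|_2^2=\int_\Theta v(\bar v-\bar v_T)+\int_\Theta v\bar v_T .$$

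The first term is at most $CT^{-s}\|v\|_{(s)}\|v\|_2$. For the second use Plancherel's identity and $\|(v1_\Theta)*f_0\|_2\le\|Av\|_2$, which holds because $P_1$ has density at most 1.

EXAMPLE 1 (Double exponential, continuation). Let $F'$ be direct and $m=o(n^{s/(s+2)})$. Here $f_0^*(t)=(1+t^2)^{-1}$. Take $T^4=cn/m$ in (13), with $c$ small. Then $mT^{-2s}\to0$ and

$$mI'_g(v)\le(n/2)I_g(v)+o(1)\|v\|_{(s)}^2 .$$

Theorem 2, with $n/2$ in place of $n$, gives $\delta(\mathscr E_n,\mathscr E'_m)\to0$.

EXAMPLE 2 (Cauchy). Let $f_0^*(t)=e^{-|t|}$ and let $F'$ be direct. With $T=(\log n)/4$, the same argument gives $\delta(\mathscr E_n,\mathscr E'_m)\to0$ for $m=o((\log n)^{2s})$.

EXAMPLE 3 (Normal). Let $d=1$ and $X=\sigma\Phi^{-1}(\theta)+N(0,\nu)$. The class $\mathscr G$ then describes perturbations of the mixing distribution $N(0,\sigma^2)$ for the mean. Let $F'$ have error variance $\nu'\ge\nu$. If $v$ has Hermite coefficients $v_k$, Mehler's formula gives

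$$\|Av\|_2^2=\sum_{k\ge1}\Big(\frac{\sigma^2}{\sigma^2+\nu}\Big)^kv_k^2 .$$

Since $H$ is dense among the mean-zero functions in $L^2$,

$$M^{-2}\,\frac{\sigma^2+\nu'}{\sigma^2+\nu}\le\rho\le\frac{\sigma^2+\nu'}{\sigma^2+\nu}.$$

For $\nu'>\nu$ and $M$ near 1, one can therefore generate more noisy observations than one was given.

EXAMPLE 4 (Contamination). Let $X=\theta$ with probability $\alpha\in(0,1)$, and let $X$ be uniform on $\Theta$ otherwise. Let $F'$ be direct. Then

$$I_g(v)=\alpha^2\int\frac{v^2}{1-\alpha+\alpha g},\qquad I'_g(v)=\int\frac{v^2}{g}.$$

Concentrating $v$ where $g$ is smallest gives $\rho=\alpha^2g_*/(1-\alpha+\alpha g_*)$, where $g_*$ is the infimum of $g(\theta)$ over $g\in\mathscr G$ and $\theta\in\Theta$.

PROOF OF THEOREM 2. Clearly (a) implies (b). That (b) implies (c) follows from Theorem 3 below.

Assume (c) and fix $\gamma\in(0,1)$. Then (11) holds with some $\tau=\tau_n\to0$. Compute $g_0$ from $\gamma n$ observations by Lemma 2. By Proposition 1(ii), a further $(1+O(\gamma))n$ observations yield, with error $o(1)$, independent observations of

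$$\mathscr N(2\gamma nI_{g_0})\qquad\text{and}\qquad\mathscr N((1+\gamma)^4nI_{g_0}). \tag{14}$$

By (11) at $g_0$,

$$(\gamma m/M)\|A'v\|_2^2\le2\gamma nI_{g_0}(v)+\tau_n^2\|v\|_{(s)}^2 .$$

Lemma 1 thus converts the first experiment in (14) into $\mathscr N((\gamma m/M)\|A'\cdot\|_2^2)$. From this, Lemma 2 for the family $F'$ gives an estimator $g_1$ such that $g\in U'_m(g_1,o(1))$ with probability tending to 1.

The ratios $Ag_0/Ag$ and $A'g_1/A'g$ tend to 1 uniformly, in probability. So, by (11) at the true $g$, with probability tending to 1,

$$\begin{aligned}(1+\gamma)mI'_{g_1}(v)&\le(1+\gamma)^2mI'_g(v)\\&\le(1+\gamma)^3nI_g(v)+4\tau_n^2\|v\|_{(s)}^2\\&\le(1+\gamma)^4nI_{g_0}(v)+4\tau_n^2\|v\|_{(s)}^2\end{aligned}$$

for all $v$. The inequality between the two ends involves only $g_0$ and $g_1$. When it fails, make an arbitrary output. When it holds, Lemma 1 converts the second experiment in (14) into $\mathscr N((1+\gamma)mI'_{g_1})$. Proposition 1(i) for $F'$ converts this into $\mathscr E'_m$. All errors tend to 0 uniformly in $g$, and $\gamma$ is arbitrary. □

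PROOF OF COROLLARY 1. With $g_t=(1-t)g_0+tg_1$, Taylor's formula gives

$$KL(g_1,g_0)=\int_0^1(1-t)I_{g_t}(g_1-g_0)\,dt. \tag{15}$$

As $\mathscr G$ is convex, the second infimum in (12) is at least the first. For the reverse inequality take $g_0=(1-\epsilon)g+\epsilon$ and $g_1=g_0+\eta v$, and let $\eta\to0$ and then $\epsilon\to0$.

If $t<\rho$, choose $a<1$ with $t\le a\rho$. Then (c) holds for the sample sizes $an$ and $tn$, and (a) gives the first assertion of (i). If $t>\rho$, some fixed $g$, $v$ and $\gamma$ violate (11) for all large $n$, and Theorem 3 applies.

For (ii), a less noisy family has $\rho\ge1$ for every $M$. Conversely, suppose $\rho\ge1$ for every $M$. Then $I_{g_t}(g_1-g_0)\ge I'_{g_t}(g_1-g_0)$ for all smooth positive densities $g_0,g_1$. For $0<t<1$ both sides are continuous in $(g_0,g_1)\in L^1\times L^1$, because $(a-b)^2/((1-t)a+tb)$ is Lipschitz on $[0,\infty)^2$. The inequality therefore extends to all densities, and (15) finishes the proof. □

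**4. Lower bounds for the deficiency.** We first show that a violation of (11) is detected by a pair of mixing densities. We then show that the smoothness index cannot be lowered below $d/2$.

4.1. *Lower bounds from pairs.* The construction follows Zhang (1990): mix $g$ with a reference density, and then perturb the mixture in one direction.

THEOREM 3. *Let $s>d/2$ and $\gamma,\tau>0$. Suppose that (11) fails along a sequence of pairs $(n,m)$ with $n\to\infty$. Then along this sequence there are two-point subsets of $\mathscr G$ on which $\liminf\delta(\mathscr E_{(1+\gamma/2)n},\mathscr E'_m)>0$.*

PROOF. Let $g$ and $v$ violate (11), and fix a small $\epsilon>0$. Rescale $v$ so that the right-hand side of (11) equals $\eta^2$. Then $\|v\|_{(s)}\le\eta/\tau$. We can fix $\eta>0$, depending only on $\epsilon$, $\tau$ and the class, so that $\|v\|_\infty\le\epsilon$ and both

$$g_0=(1-\epsilon)g+\epsilon,\qquad g_1=g_0+v$$

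lie in $\mathscr G$. For $i=0,1$ we have $Ag_i=(1+O(\epsilon))Ag$. Hence the Hellinger affinity of $P_{g_0}$ and $P_{g_1}$ is $1-(1+O(\epsilon))I_g(v)/8$, and likewise for $F'$.

The affinity in $\mathscr E_{(1+\gamma/2)n}$ is therefore at least

$$\exp\Big(-(1+C\epsilon)\,\frac{1+\gamma/2}{1+\gamma}\,\frac{\eta^2}{8}\Big)-o(1),$$

while the affinity in $\mathscr E'_m$ is at most $\exp(-(1-C\epsilon)\eta^2/8)$. For small $\epsilon$ the first exceeds the second by a fixed amount. A Markov kernel cannot decrease affinity, and total variation errors of size $\delta$ change it by at most $2\sqrt{2\delta}$. □

In particular, if $F'$ is direct and $\delta(\mathscr E_n,\mathscr E'_m)\to0$, then for every $\tau>0$, eventually

$$m\|v\|_2^2\le2n\|Av\|_2^2+\tau^2\|v\|_{(s)}^2\qquad\text{for all } v\in H. \tag{16}$$

EXAMPLE 1 (Double exponential, continuation). Take a nonzero $\chi\in C_c^\infty(0,1)$, and put $w=T^{-3}(\chi(\theta)\sin T\theta)'$ and $v=w-w''$. Then $v\in H$ and $v*f_0=w$. For large $T$,

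$$\|v\|_2\ge c,\qquad \|v\|_{(s)}\le CT^s,\qquad \|Av\|_2\le CT^{-2}.$$

With $T^{2s+4}=n/\tau^2$, (16) gives $m\le C\tau^{4/(s+2)}n^{s/(s+2)}$. So $m=o(n^{s/(s+2)})$ is necessary.

EXAMPLE 2 (Cauchy, continuation). Take $k+2$ disjoint translates of a smooth bump of width $1/(k+2)$. Some nonzero combination $v$ of them is orthogonal to all polynomials of degree at most $k$. It satisfies $\|v\|_{(s)}\le Ck^s\|v\|_2$.

The function $\theta\mapsto f_0(x-\theta)$ is analytic on the disc $|\theta-1/2|\le3/4$, and is bounded there by $C/(1+x^2)$. The density of $P_1$ is at least $c/(1+x^2)$. Taylor expansion about $1/2$ thus gives $\|Av\|_2\le C(2/3)^k\|v\|_2$. With $k=\lceil2\log n\rceil$, (16) shows that $m=o((\log n)^{2s})$ is necessary.

4.2. *Lower bounds for rough mixing densities.* The next result shows that (c) does not imply (a) when $s<d/2$. We do not settle the case $s=d/2$.

THEOREM 4. *Let $0<s<d/2$, and let $F$ and $F'$ be as in Example 4. Then (c) holds for $m=tn$ with $t\le\alpha^2/M^2$, but $\delta(\mathscr E_n,\mathscr E'_{tn})\to1$ for every $t>0$.*

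PROOF. The first assertion follows from $I_g(v)\ge\alpha^2\|v\|_2^2/M$ and $I'_g(v)\le M\|v\|_2^2$.

Divide $\Theta$ into $N=k^d$ equal cubes, where $N\asymp n^a$ and $1<a<d/(2s)$. Choose $\chi\in C_c^\infty((0,1)^d)$, odd under reflection of the first coordinate about $1/2$, with $|\chi|\le1$ and $\beta=\int|\chi|>\alpha$. Let $\chi_j$ be its rescaled copy on the $j$th cube. For $w\in\{-1,1\}^N$ put

$$g_w=1+\eta\sum_jw_j\chi_j,\qquad \eta=ck^{-s}.$$

For small $c$ these densities lie in $\mathscr G$. Also $\eta\to0$ and $m\eta^2\to\infty$.

For a sample $y=(y_1,\dots,y_m)$, let $N_j(y)$ be the count in cube $j$, and put

$$D=\frac1m\sum_{l,j}w_j\operatorname{sign}\chi_j(y_l),\qquad B_w=\Big\{D>\frac{\alpha+\beta}2\,\eta,\ \ \sum_jN_j(y)^2\le2m\Big\}.$$

For a direct sample from $g_w$ we have $ED=\beta\eta$, $\operatorname{Var}D\le1/m$ and $E\sum_jN_j(N_j-1)\le m^2/N=o(m)$. So $B_w$ has probability tending to 1, uniformly in $w$.

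Now let $w$ be uniformly distributed, and let any kernel produce $y$ from $X=(X_1,\dots,X_n)$. Given $(X,y)$ the $w_j$ are independent, and their means are at most $N_j(X)\operatorname{artanh}(\alpha\eta)$ in absolute value. Suppose $\sum_jN_j(y)^2\le2m$. Then the conditional variance of $D$ is at most $2/m=o(\eta^2)$. By the Cauchy–Schwarz inequality its conditional mean is at most

$$\operatorname{artanh}(\alpha\eta)\Big\{1+\Big[\frac2m\sum_jN_j(X)(N_j(X)-1)\Big]^{1/2}\Big\}=(\alpha+o_P(1))\,\eta .$$

Hence $P\{y\in B_w\}\to0$, uniformly over kernels. □

## APPENDIX

PROOF OF LEMMA 2. Put $\nu_g(S)=\int_S\psi(Ag)\,dP_1$, where $\psi(x)=2\sqrt x$ for $\mathscr W_n$ and $\psi(x)=x$ for the other two experiments. Let $\hat\nu(S)$ be the empirical frequency of $S$ in $\mathscr E_n$. In the Gaussian experiments let it be the natural unbiased linear estimator, which has variance $P_1(S)/n$. By Bernstein's inequality or the normal tail bound,

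$$P\big\{|\hat\nu(S)-\nu_g(S)|>C\big(\sqrt{P_1(S)t/n}+t/n\big)\big\}\le2e^{-t}. \tag{17}$$

By (S1), $\mathscr G$ has $2^{-j}$-nets in the supremum norm of log-cardinality at most $C2^{jp}$, $j\ge0$. Let $\mathscr S_j$ consist of the sets $\{Aa-Ab>3\cdot2^{-j}\}$ with $a,b$ in the $j$th net. Define

$$T(a)=\sup_{j\ge0}\max_{S\in\mathscr S_j}\frac{|\hat\nu(S)-\nu_a(S)|}{\sqrt{P_1(S)2^{jp}/n}+2^{jp}/n}.$$

A union bound in (17), with $t$ a large multiple of $2^{jp}$, shows that $T(g)$ is bounded in probability, uniformly in $g$ and $n$. The function $T$ is continuous in the supremum norm. Let $\hat g$ be the first element of a fixed dense sequence in $\mathscr G$ with $T(\hat g)\le\inf T+1$. Put $u=g-\hat g$ and $Z=2T(g)+1$.

Let $a,b$ be points of the $j$th net nearest to $g,\hat g$. Their set $S$ contains $\{Au>5\cdot2^{-j}\}$, and $Au>2^{-j}$ on $S$. Since $\psi'\ge M^{-1/2}$ on $[1/M,M]$,

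$$M^{-1/2}2^{-j}P_1(S)\le\nu_g(S)-\nu_{\hat g}(S)\le Z\big(\sqrt{P_1(S)2^{jp}/n}+2^{jp}/n\big).$$

Therefore

$$nP_1(S)\le CZ^22^{j(2+p)}. \tag{18}$$

The same argument applies to $-u$.

Fix $j_0$. The finitely many positive values of $P_1(S)$, $S\in\mathscr S_{j_0}$, are bounded away from 0. So with probability tending to 1, (18) forces the two sets at level $j_0$ to be null, and then $\|Au\|_\infty\le5\cdot2^{-j_0}$. On that event, summing (18) over the finer levels gives

$$n\|Au\|_4^4\le CZ^2\sum_{j>j_0}2^{-4j}2^{j(2+p)}\le CZ^22^{-j_0(2-p)} .$$

Since $p<2$ and $j_0$ is arbitrary, the lemma follows. □

PROOF OF LEMMA 3. Put $r(x)=|\Lambda^{-1/2}\phi(x)|$ and $\kappa=\|r\|_\infty$. We first bound the moments of $r$.

For a set $S$, let $\Sigma_S=E_{g_0}[\phi\phi^T1_S]\le\Sigma$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Project $\phi$ onto the intersection of $V$ with the subspace in (S2). This has codimension at most $k$ in $V$, so Ky Fan's principle gives

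$$\sum_{j>k}\mu_j\le CP_{g_0}(S)(k+1)^{1-2/p}.$$

Put $z=nP_{g_0}(S)/\tau^2$ and $k=\lfloor z^{p/2}\rfloor$. Since $\Lambda\ge n\Sigma_S+\tau^2$,

$$nE_{g_0}[r^21_S]=\operatorname{tr}(\Lambda^{-1}n\Sigma_S)\le\sum_j\min(1,n\mu_j/\tau^2)\le k+Cz(k+1)^{1-2/p}\le Cz^{p/2}.$$

Taking $S=\{r>t\}$ yields $nP_{g_0}\{r>t\}\le C(\tau^{-p}t^{-2})^{2/(2-p)}$. Hence, with $b_0=4/(2-p)$,

$$nE_{g_0}r^b\le C_b\,\tau^{-2p/(2-p)}\kappa^{\,b-b_0},\qquad b>b_0. \tag{19}$$

Next,

$$\kappa\le M\sup\{\|Av\|_\infty:\ n\|Av\|_2^2/M+\tau^2\|v\|_{(s)}^2\le1\}. \tag{20}$$

Thus $\kappa\le C/\tau$ always. For fixed $\tau$ the right-hand side of (20) tends to 0 as $n\to\infty$. Indeed, by (S1) any sequence of admissible $v$ has a uniformly convergent subsequence. Along it $Av$ converges in $L^\infty(P_1)$, and the limit is 0 because $\|Av\|_2\to0$.

The matrix $\Lambda^{-1/2}J_n\Lambda^{-1/2}$ is a sum of $n$ iid copies $\Gamma_i$ of $\Gamma=\Lambda^{-1/2}J_1\Lambda^{-1/2}\ge0$. Since $|dQ_u/dQ_0-1|\le\lambda/2$ for a single path,

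$$\|nE_u\Gamma-\Lambda^{-1/2}n\Sigma\Lambda^{-1/2}\|\le\lambda/2,\qquad nE_u\Gamma\le3/2. \tag{21}$$

The trace $\xi=\operatorname{tr}\Gamma$ is the quadratic variation of the vector $Q_0$-martingale ending at $\Lambda^{-1/2}\phi(X)$. The Burkholder–Davis–Gundy and Doob inequalities in Hilbert space give

$$E_u\xi^b\le C_bE_{g_0}r^{2b},\qquad b\ge1. \tag{22}$$

We use the matrix Rosenthal inequality [Mackey, Jordan, Chen, Farrell and Tropp (2014)]. For independent centered symmetric matrices $\Upsilon_i$ of any size, and any integer $q\ge1$,

$$E\operatorname{tr}\Big(\sum_i\Upsilon_i\Big)^{4q}\le C_q\Big\{\operatorname{tr}\Big(\sum_iE\Upsilon_i^2\Big)^{2q}+\sum_iE\operatorname{tr}\Upsilon_i^{4q}\Big\}.$$

Apply it to $\Upsilon_i=\Gamma_i-E_u\Gamma$. The second term is at most $C_qnE_u\xi^{4q}$. For the first term, note that $E_u\Upsilon_i^2\le E_u[\xi\Gamma]$. Let $x_a$ run through an orthonormal eigenbasis of $E_u[\xi\Gamma]$. By (21) and Hölder's inequality,

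$$\big(nE_u[\xi\,x_a^T\Gamma x_a]\big)^{2q}\le C_q\,nE_u[\xi^{2q}x_a^T\Gamma x_a].$$

Summing over $a$ bounds the first term by $C_qnE_u\xi^{2q+1}$. Markov's inequality, (21) and (22) now give

$$Q_u\{D>\lambda\}\le C_q\lambda^{-4q}\,n\big(E_{g_0}r^{4q+2}+E_{g_0}r^{8q}\big).$$

Choose $q$ with $4q\ge b_0$. Both assertions follow from (19) and the two bounds on $\kappa$. □

## REFERENCES

AXELROD, B., GARG, S., HAN, Y., SHARAN, V. and VALIANT, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

BIRMAN, M. Š. and SOLOMJAK, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* **73** 331–355.

BROWN, L. D., CARTER, A. V., LOW, M. G. and ZHANG, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* **32** 2074–2097.

BROWN, L. D. and ZHANG, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26** 279–287.

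DESHPANDE, Y., MACKEY, L., SYRGKANIS, V. and TADDY, M. (2018). Accurate inference for adaptive linear models. *Proc. 35th Internat. Conf. Machine Learning.*

ELDAN, R., MIKULINCER, D. and ZHAI, A. (2020). The CLT in high dimensions: Quantitative bounds via martingale embedding. *Ann. Probab.* **48** 2494–2524.

FAN, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

HANSEN, O. H. and TORGERSEN, E. N. (1974). Comparison of linear normal experiments. *Ann. Statist.* **2** 367–373.

KÖRNER, J. and MARTON, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory* 411–423. North-Holland, Amsterdam.

LE CAM, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* **35** 1419–1455.

LE CAM, L. (1985). Sur l'approximation de familles de mesures par des familles gaussiennes. *Ann. Inst. H. Poincaré Probab. Statist.* **21** 225–287.

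LOU, M., BRESLER, G. and PANANJADY, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

MACKEY, L., JORDAN, M. I., CHEN, R. Y., FARRELL, B. and TROPP, J. A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* **42** 906–945.

MAKUR, A. and POLYANSKIY, Y. (2018). Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* **64** 5704–5725.

MU, X., POMATTO, L., STRACK, P. and TAMUZ, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* **89** 475–506.

NUSSBAUM, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.

RAY, K. and SCHMIDT-HIEBER, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* **1** 101–170.

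SMITH, A. and THAKURTA, A. (2022). Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520.

WAGER, S. (2015). The efficiency of density deconvolution. arXiv:1507.00832.

YATRACOS, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.

ZHANG, C.-H. (1990). Fourier methods for estimating mixing densities and distributions. *Ann. Statist.* **18** 806–831.
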